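# Nested Real-Time Dynamic Programming: Quasi-Polynomial Instance Optimality against Randomized Planners with a Fixed Table

Claude

*Autonomous unpublished manuscript*

## Abstract

Up to ties, A\* expands no state that another correct algorithm with the same consistent heuristic could skip. In stochastic problems a planner can save exponentially more by sampling and accepting a small chance of error. We prove a counterpart of the A\* theorem against such planners, with a quasi-polynomial loss.

Consider a stochastic optimal path problem with immediate and optimal costs in $[0,1]$, at most $m$ actions per state, effective horizon $H$, and a consistent heuristic. Suppose that some bounded-error planner, possibly designed for this one problem, certifies with $q$ state expansions that the optimal cost is at least $v$. Suppose also that it relies on the identity of states only within a set of at most $q$ states fixed in advance. This covers tree-sampling planners with a correctness guarantee and all error-free graph search. We give a single trial-based algorithm that certifies $v-\varepsilon$ from sampled transitions in time $(qmH/\varepsilon)^{O(\log(qH/\varepsilon))}$, whatever the number of states.

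If the algorithm's heuristic exceeds the rival's by a margin, and the errors are small relative to that margin, then most of its trials also reach the goal with high probability at nearly optimal cost. The restriction on the rival cannot be dropped: without it, every algorithm loses a factor $2^{\Omega(\sqrt H)}$ on some problem.

## 1 Introduction

Barto, Bradtke, and Singh [2] showed that dynamic programming (DP), when guided by trials and started from non-overestimating costs, can solve a stochastic problem without examining all of its states. Their theorem does not say how much work is saved, or whether some other method could save much more. For deterministic problems the optimal efficiency of A\* settles this question [12, 19]. We ask it for stochastic problems.

A stochastic planner can avoid work in at least three ways. It can *prune* branches whose heuristic cost is already high. It can *store* the cost of a state that many paths share. It can also *sample* a few outcomes of a random transition in place of enumerating them. Each device can give an exponential saving that the other two miss. Real-time DP prunes and stores, but its backups enumerate outcomes. Monte Carlo tree methods prune and sample. A satisfactory theorem should compare one algorithm with rivals that use all three.

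We prove such a theorem. The rival may know the problem in advance, compute without limit, read exact transition probabilities, and err with probability $1/4$. It must, however, check its answer, in the sense that it remains correct when handed a different problem. The states whose costs it stores may be chosen with full knowledge of the problem, but not in response to its random samples. Any lower bound on the optimal cost that such a rival can certify, our algorithm certifies to within $\varepsilon$ with quasi-polynomially more work.

The algorithm is trial-based DP with a nested lookahead in each backup. The lookahead yields a lower bound together with a randomized control rule whose heuristic cost nearly equals that bound. With probability at least one half, each level of nesting either brings the rule to a node whose value is already recorded or makes it choose between two actions by a fair coin. A rule that tosses many coins defeats every fast rival, because the rival cannot check all the places where the heuristic might turn out to be exact. Logarithmically many levels therefore suffice.

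Section 2 reviews earlier work, and Section 3 defines the problems and the rivals. Section 4 presents the lookahead, and Section 5 presents the algorithm and the main theorems. Section 6 shows that the rival's table must be restricted. Section 7 gives two examples, and Section 8 discusses what remains open. The proofs are in the appendices.

## 2 Background

Hart, Nilsson, and Raphael [19] proved that A\* dominates correct algorithms that use a less informed heuristic. Dechter and Pearl [12] treated equally informed rivals and clarified the role of ties and of consistency. Real-time DP [2] extended Korf's LRTA\* [22] to stochastic problems. It was followed by LAO\* [18], Labeled RTDP [5], and methods that also prune actions [25]. The lower bounds these methods compute are never wrong. Finite-time bounds for real-time DP grow with the number of states [13], and related learning bounds grow with the number of states that a heuristic fails to exclude [17].

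Kearns, Mansour, and Ng [21] removed the dependence on the number of states by sampling, at a cost exponential in the horizon. Multilevel methods improve the dependence on accuracy [4]. Grill, Valko, and Munos [15] bound the work in terms of the number of near-optimal nodes. We know of no earlier result for general stochastic problems that compares one algorithm, problem by problem, with every bounded-error tree planner. The benchmark we use is a form of randomized certificate complexity [1, 16].

Several ingredients of our algorithm are borrowed. Korf's RTA\* [22] records the second-best score at a state. Nested rollouts are used in game search [7]. Minimizing along a sampled path after subtracting a martingale is the information relaxation of Rogers [24], Haugh and Kogan [20], and Brown, Smith, and Sun [6]. Such relaxations have been iterated before [8, 9]. Chen and Goldberg [10] iterated them to solve optimal stopping problems at a cost independent of the state space and exponential in a power of $1/\varepsilon$.

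Counting binary choices to bound the size of a tree is the idea of the game of Pudlák and Impagliazzo [23]. It also underlies quasi-polynomial algorithms for decision trees and tree-like proofs [3, 14]. Our contribution is to obtain such choices from a stochastic lookahead without seeing future transitions, to combine them with a table, and to turn them against arbitrary randomized rivals.

## 3 Problems and Planners

### 3.1 Stochastic Optimal Path Problems

A *problem* has a countable state set, a set of goal states, and a non-goal start state $s_0$. Each non-goal state $i$ has a nonempty set $U(i)$ of at most $m$ actions, where $m\ge2$. Action $u$ incurs a cost $c_i(u)\in[0,1]$ and leads to state $j$ with probability $p_{ij}(u)$. Cycles are allowed.

A *control rule* may be randomized and may depend on the history. It is *proper* if it reaches a goal with probability one. Let $f^*(i)$ be the infimum of the expected total cost from $i$ over proper rules. We assume that costs are scaled so that $f^*\le1$. At non-goal states,

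$$f^*(i)=\min_{u\in U(i)}\Big[c_i(u)+\sum_jp_{ij}(u)f^*(j)\Big].$$

Each problem comes with a *consistent heuristic*. This is a function $h$ with values in $[0,1]$, zero at goals, such that

$$h(i)\le c_i(u)+\sum_jp_{ij}(u)h(j)$$

for all non-goal $i$ and all $u\in U(i)$. Iterating this inequality along a proper rule gives $h\le f^*$. The choice $h=0$ is always available.

Fix $\varepsilon\in(0,1)$. An integer $H\ge2$ is an *effective horizon* if every control rule with expected cost at most $2$, including rules that quit early, makes $H$ moves without reaching a goal with probability at most $\varepsilon/8$. This holds in each of the following cases:

1. every path reaches a goal within $H$ moves;
2. all immediate costs are at least $c_{\min}>0$ and $H\ge16/(c_{\min}\varepsilon)$;
3. every move reaches a goal with probability at least $1-\gamma$, as in a discounted problem, and $\gamma^H\le\varepsilon/8$.

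Every state has a *name*, and the possible successors of any one action have different names. In the problem to be solved, all names are distinct. Our algorithm can read the name, goal status, heuristic value, actions, and immediate costs of a state it has generated. It sees transitions only through a random function $\mathtt{successor}(i,u)$, which returns $j$ with probability $p_{ij}(u)$.

### 3.2 Rival Planners

A rival has stronger access. It begins with the path consisting of $s_0$, whose name and heuristic value it sees. It may *expand* any path it holds. An expansion reveals the actions and costs at the last state of the path. For each action it also lists the successors, in order of name, with their probabilities, names, goal status, and heuristic values. The rival then holds all one-step extensions of the path. It may randomize, and it finally outputs a number $Y$. Only expansions are counted.

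Let $C$ be a set of names. A planner is *reliable with table $C$* if

$$\Pr\{Y>f^*(s_0)\}\le 1/4$$

on every problem in which no two states share a name that belongs to $C$. The planner can read all names, but only for names in $C$ may it infer that two paths have reached the same state.

The planner *certifies $v$ on $M$ with $q$ expansions* if, on problem $M$ and with probability at least $3/4$, it outputs $Y\ge v$ after at most $q$ expansions. Both the planner and $C$ may depend on $M$.

The main theorems use reliability only on problems obtained from $M$ by duplicating states and by sending some states straight to a goal at their heuristic cost. These changes preserve bounds on the number of actions and on the length and cost of paths. The rival may therefore be promised such bounds.

### 3.3 What the Class of Rivals Contains

A tree planner treats each path as a separate node, so it behaves on any problem as it would on the tree of histories. Suppose it estimates $f^*(s_0)$ to within $\varepsilon$ with probability $3/4$ on every problem. Subtracting $\varepsilon$ from the estimate gives a planner that is reliable with the empty table and outputs at least $f^*(s_0)-2\varepsilon$ with probability $3/4$. When path costs are bounded by one, a tree planner that only selects actions, and whose policy is $\varepsilon$-optimal, gives an $O(\varepsilon)$-accurate estimate through $O(\varepsilon^{-2})$ simulated trials.

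Next consider a planner that merges states freely but never overestimates on problems with distinct names. Suppose that, with positive probability on $M$, it outputs at least $v$ after expanding a particular set $C$ of at most $q$ states. The same run is possible when every non-goal state outside $C$ is sent to a goal at its heuristic cost. That truncated problem therefore has optimal cost at least $v$. Since $h\le f^*$, so does every problem that agrees with $M$ at the start and on $C$ and in which the names in $C$ are unique. Checking this agreement, and outputting $v$ or $0$ accordingly, is reliable with table $C$. Thus real-time DP, LAO\*, and all other error-free planners are covered, even though they build their tables as they run.

## 4 Nested Lookahead

A *node* is a pair $x=(i,t)$ of a state and a time $0\le t\le H$. Every move increases $t$ by one. Functions of states are applied to nodes by ignoring $t$, and we write

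$$P_ug(x)=\sum_jp_{ij}(u)\,g(j,t+1).$$

Our algorithm keeps a finite table of non-goal nodes with $t<H$, each with a stored cost $f(x)$. A lookahead starts from a table node, its *root*. Its *boundary* consists of:

- goal nodes, with value $0$;
- nodes with $t=H$, with value $h$;
- table nodes later than the root, with value $f$.

The root and all other later nodes are *interior*. The boundary is *valid* if its values lie between $h$ and $f^*$.

For a number of levels $K\ge1$, put

$$\eta=\frac{\varepsilon}{16KH^2},\qquad \Lambda=4KH,\qquad n=\lceil m\Lambda^2/\eta^2\rceil .$$

### 4.1 Second-Best Rollouts

We define random procedures $X_0,\dots,X_K$ and $Z_0,\dots,Z_{K-1}$. Every call uses fresh randomness. At a boundary node, $X_k$ returns the boundary value and $Z_k$ returns $0$. At an interior node, $X_0$ returns $h$.

To *score* an interior node $x=(i,t)$ at level $k$, do the following for each $u\in U(i)$. Average $n$ independent copies of

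$$c_i(u)+X_k\big(\mathtt{successor}(i,u),\,t+1\big)-X_k(x),$$

and clip the average to $[0,3]$. Call the result $\hat a(u)$. Let $u_1$ have the smallest score and let $u_2$ have the smallest score among the remaining actions, with ties broken in a fixed order. If there is only one action, put $\hat a(u_2)=\infty$.

To draw $Z_k(x)$, score $x$ at level $k$, sample a successor node $y$ under $u_1$, and return

$$Z_k(x)=\min\{\hat a(u_2),\ \hat a(u_1)+Z_k(y)\}.\tag{1}$$

The next level is

$$X_{k+1}(x)=X_k(x)+Z_k(x)-\eta(H-t).\tag{2}$$

Equation 1 follows a single greedy trajectory. A controller must either stay on that trajectory or leave it somewhere, and leaving costs at least the second-best score. The last term of Equation 2 compensates for errors in the scores.

Let $L_k(x)=E[X_k(x)]$. The scores estimate the reduced costs

$$a_k(x,u)=c_i(u)+P_uL_k(x)-L_k(x).$$

**Lemma (Consistency):** Suppose the boundary is valid. For every $k\le K$ and every interior node $x$, we have $L_k(x)\le f^*(x)$ and $0\le a_k(x,u)\le3$ for all $u$. Moreover,

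$$E\Big[\max_u|\hat a(u)-a_k(x,u)|\Big]\le\eta,$$

and all outputs of $X_k$ lie in a fixed interval of length $\Lambda$.

Since $L_k$ is the mean of the procedure actually executed, the same sample size serves at every level.

### 4.2 Turning the Lookahead into a Control Rule

A *stage at level $k$* begins at an interior node $x$ by drawing an *allowance* $R=Z_k(x)$. It then moves the system as follows. At a boundary node the stage ends. At an interior node it computes fresh scores at level $k$ and applies the first of these rules that fits:

1. If $\hat a(u_2)\le R$, toss a fair coin to choose between $u_1$ and $u_2$, execute the chosen action, and end the stage.
2. If $\hat a(u_1)\le R$, execute $u_1$, subtract $\hat a(u_1)$ from $R$, and continue.
3. Otherwise end the stage at the current node.

**Lemma (Stage):** Suppose the boundary is valid. If a stage at level $k<K$ starts at $x$, incurs cost $J$, and ends at $x'$, then

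$$E[J+L_k(x')]\le L_{k+1}(x)+2H\eta .$$

With probability at least $1/2$, the stage tosses a coin or reaches the boundary.

The second assertion comes from a symmetry. The stage succeeds when one rollout value is at most another, and the two are independent and identically distributed. Both lemmas are proved in Appendix A.

A *segment* starts at a root and performs stages at levels $K-1,K-2,\dots,0$, each beginning where the previous one ended. It stops early if it reaches the boundary.

## 5 Nested Real-Time DP

### 5.1 The Algorithm

A *trial* begins with a segment rooted at $x_0=(s_0,0)$. Whenever a segment reaches a later table node, a new segment starts with that node as its root. When a segment ends in any other way, the trial ends. The moves of a trial may be real or simulated.

Given $m$, $H$, $\varepsilon$, an integer budget $q\ge1$, and $\delta\in(0,1)$, put

$$r=\Big\lceil\log_2\frac{16qH}{\varepsilon}\Big\rceil,\qquad K=5r,$$

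$$N=\Big\lceil\frac{32}{\varepsilon}\Big((q+1)H+\ln\frac2\delta\Big)\Big\rceil,\qquad n'=\Big\lceil\frac{\Lambda^2}{2\eta^2}\ln\frac{4N^2H}{\delta}\Big\rceil .$$

*Nested real-time DP* starts with the table $\{x_0\}$ and performs $N$ rounds. Each round has three steps:

1. Back up every table node $x$, in order of decreasing time. To do so, average $n'$ draws of $X_K(x)$ with root $x$, and set $f(x)=\max\{h(x),\ \text{average}-\eta\}$.
2. Run one trial.
3. Add to the table every non-goal node with $t<H$ that the trial visited.

The output is the largest value of $f(x_0)$ computed in any round.

### 5.2 Optimal Efficiency

**Theorem (Optimal Efficiency):** Let $M$ be a problem as in Section 3.1, with distinct names, consistent heuristic $h$, and effective horizon $H$. Nested real-time DP uses

$$(mHK/\varepsilon)^{O(K)}\log^3(2/\delta),\qquad K=O\big(\log(qH/\varepsilon)\big),$$

calls to the model, table accesses, and arithmetic operations. With probability at least $1-\delta/2$, none of its stored costs overestimates $f^*$.

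If some planner that is reliable with a table of at most $q$ names certifies $v$ on $M$ with $q$ expansions, then with probability at least $1-\delta$ the output lies in $[v-\varepsilon,\ f^*(s_0)]$.

The proof is in Appendix B. The algorithm is not told the rival, its table, or $v$. It need not be told $q$ either. One can run it for $q=2,4,8,\dots$, with confidence parameter $\delta/q$, and keep the largest output so far. The work done by the time the rival's budget is reached is again quasi-polynomial.

### 5.3 Control

Certifying the optimal cost does not by itself locate a good policy. Consider a deterministic binary tree with $h=0$ in which one leaf has cost zero and all others have cost one. The optimal cost, zero, is certified without any expansion, but finding the good leaf takes exponential time. This is the difficulty that ties cause for A\*. As in [19], it disappears when the rival is strictly less informed.

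**Theorem (Control):** In the same setting, let $h'$ be a consistent heuristic with $h'\le h-\kappa$ at every non-goal state, where $\kappa>0$. Suppose that a planner that is reliable with a table of at most $q$ names, and is given $h'$ in place of $h$, certifies $f^*(s_0)-\varepsilon$ on $M$ with $q$ expansions.

Then, with probability at least $1-\delta$, more than half of the rounds have the following property. The control rule followed by the trial has expected cost at most $f^*(s_0)+\varepsilon$ and reaches a goal with probability at least $1-2\varepsilon/\kappa$.

If every path reaches a goal at total cost at most one, such a rule can be completed arbitrarily to a policy that is within $\varepsilon+2\varepsilon/\kappa$ of optimal. The computation between consecutive moves obeys the quasi-polynomial bound above.

## 6 Unrestricted Tables

A planner has an *unrestricted table* if $C$ contains all names, so that it need only be reliable on problems with distinct names. Such a planner can pick two paths at random and verify that they meet. If it knows which pairs should meet, no general algorithm can keep up with it.

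**Theorem (Unrestricted Tables):** For each $d\ge3$ there is a finite family of problems with distinct names, at most two actions per state, at most two successors per action, $h=0$, and $f^*(s_0)=1$. Every path reaches a goal in $H=d(2d+1)+1$ moves. Among planners that are reliable with an unrestricted table:

1. each problem in the family has a planner that certifies $1/2$ on it with $4H$ expansions;
2. no single planner certifies a positive value on every problem in the family with $2^{d-3}$ expansions.

The proof is in Appendix C. The gap of $2^{\Omega(\sqrt H)}$ holds even though both sides may use exact expansions.

## 7 Two Example Problems

The first example shows that the rivals of Section 3 are exponentially stronger than either of the two standard families. States $0,\dots,d-1$ each have two actions, both leading to the next state. State $d$ is the root of a binary tree of depth $d$, in which each move goes to a uniformly random child. Each leaf pays one to reach the goal. All other costs are zero, and $h=0$.

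An error-free planner needs $2^{d-2}$ expansions to certify $1/4$, because unexpanded leaves might cost nothing. A reliable planner with an empty table needs $2^{d-1}$, because a free exit might lie at the end of any one of the $2^d$ action sequences. With the table $\{0,\dots,d\}$, checking the chain and two random branches certifies $1/2$ in $O(d)$ expansions. The theorem therefore gives nested real-time DP a bound of $d^{O(\log d)}$ for certifying $1/4$.

The second example uses the lookahead alone. Suppose that all paths end within $H$ moves, that each state has a default action, and that other actions can be used at most $b$ times on any path. The state may contain the entire history. By the Stage Lemma, each stage reaches the boundary or uses a non-default action with probability at least $1/4$. With the table $\{x_0\}$, a segment therefore misses the goal with probability at most $2^b(7/8)^K$. The two lemmas give

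$$f^*(s_0)-2KH\eta-2^b(7/8)^K\ \le\ L_K(x_0)\ \le\ f^*(s_0).$$

Taking $K=O(b+\log(2/\varepsilon))$ estimates the optimal cost to within $\varepsilon$, with constant confidence, in time $(mH/\varepsilon)^{O(b+\log(2/\varepsilon))}$.

## 8 Discussion

Real-time DP was proposed as a way of spending computation only where control requires it. The Optimal Efficiency Theorem gives a sense in which a trial-based method achieves this on every problem. Trials discover the states worth storing, and nested rollouts handle the parts of the problem that are better sampled. Apart from a quasi-polynomial loss, knowing the problem in advance gives no advantage to a rival with a fixed table.

The result is not a practical algorithm as it stands, since the sample sizes are large and multiply across levels. We do not know whether the loss can be made polynomial. We have also assumed consistency, whereas the convergence theorem of [2] needs only non-overestimating initial costs. Consistency keeps the reduced costs nonnegative and allows cheap exits to be hidden from the rival. Finally, some natural planners lie between Sections 5 and 6, such as those that build a separate table inside each sampled scenario. It remains open how large a class of these a single algorithm can match.

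# Appendices

## A Proofs of the Lookahead Lemmas

**Proof of the Consistency Lemma:** Scores lie in $[0,3]$, so $0\le Z_k\le3H$. Since $K\eta H\le1$, Equation 2 gives $-1\le X_k\le1+3KH$. This interval has length at most $\Lambda$.

We show by induction on $k$ that $a_k\ge0$, and we derive the other assertions along the way. For $k=0$ this follows from consistency of $h$, because $L_0=h$ at interior nodes and $L_0\ge h$ on the boundary.

Assume $a_k\ge0$. Then $L_k(x)\le\min_u[c_i(u)+P_uL_k(x)]$ at interior nodes, and $L_k\le f^*$ on the boundary. Backward induction on time gives $L_k\le f^*\le1$. As $L_k\ge-1$, we also have $a_k\le3$.

Before clipping, each score is an unbiased estimate of $a_k(x,u)$ with variance at most $\Lambda^2/(2n)$. Clipping to $[0,3]$ cannot increase its error. Hence

$$E\Big[\max_u|\hat a(u)-a_k(x,u)|\Big]\le\sqrt{m\Lambda^2/(2n)}\le\eta .$$

For $k<K$, let $z_k(x)=E[Z_k(x)]\ge0$. Fix an action $u$ and condition on the scores at $x$. If $u=u_1$, Equation 1 bounds the conditional mean of $Z_k(x)$ by $\hat a(u)+P_uz_k(x)$. If $u\ne u_1$, then $Z_k(x)\le\hat a(u_2)\le\hat a(u)$, so the same bound holds. Taking expectations gives

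$$z_k(x)\le a_k(x,u)+\eta+P_uz_k(x).$$

Let $\ell(x)=H-t$ at interior nodes and $\ell(x)=0$ on the boundary. Then $L_{k+1}=L_k+z_k-\eta\ell$ at all these nodes, and $\ell(x)\ge1+P_u\ell(x)$ at interior nodes. Therefore

$$a_{k+1}(x,u)=a_k(x,u)+P_uz_k(x)-z_k(x)+\eta\big(\ell(x)-P_u\ell(x)\big)\ge0 .$$

Q.E.D.

**Proof of the Stage Lemma:** A stage makes at most $H$ moves, and each transition is drawn after its action has been chosen. Telescoping therefore gives

$$E[J+L_k(x')]=L_k(x)+E\Big[\sum a_k(y,u)\Big],$$

where the sum runs over the executed node-action pairs.

The scores of the executed actions sum to at most the initial allowance. This includes an action chosen by a coin, whose score is at most $\hat a(u_2)\le R$. The initial allowance has mean $z_k(x)$. At most $H$ nodes are scored, each with fresh samples, so the expected total error of these scores is at most $H\eta$. Thus

$$E[J+L_k(x')]\le L_k(x)+z_k(x)+H\eta\le L_{k+1}(x)+2H\eta .$$

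Let $\sigma(y,R)$ be the probability that a stage now at $y$, with allowance $R\ge0$, tosses a coin or reaches the boundary. We claim that

$$\sigma(y,R)=\Pr\{Z_k(y)\le R\}.$$

Both sides equal one on the boundary. At an interior node, condition on the scores. If $\hat a(u_2)\le R$, both conditional probabilities are one. If $\hat a(u_1)>R$, both are zero. In the remaining case they are the averages of

$$\sigma\big(y',R-\hat a(u_1)\big)\qquad\text{and}\qquad\Pr\{Z_k(y')\le R-\hat a(u_1)\}$$

over the successor $y'$ under $u_1$. The claim follows by backward induction on time.

The initial allowance is itself a draw of $Z_k(x)$. The success probability is therefore $\Pr\{Z\le Z'\}$ for two independent draws $Z$ and $Z'$ of $Z_k(x)$. By symmetry this is at least $1/2$. Q.E.D.

## B Proofs of the Optimal Efficiency and Control Theorems

We prove the two theorems together. The rival is given a consistent heuristic $h'\le h$, where $h'=h$ for the first theorem. Reliability on $M$ implies $v\le f^*(s_0)\le1$. Let $C_0$ consist of $s_0$ and the states of $M$ named in the rival's table, so that $|C_0|\le q+1$.

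### B.1 Work and Accuracy

A draw of $X_{k+1}$, or a stage at level $k$, uses $O(mnH)$ draws of $X_k$ and $O(mnH)$ other operations. Since $n$ is polynomial in $mHK/\varepsilon$, a draw of $X_K$ costs $(mHK/\varepsilon)^{O(K)}$.

There are at most $N^2H$ backups, each with $n'$ draws. The segments of a trial start at different times, so a trial has at most $H$ segments and $HK$ stages. As $N=2^{O(K)}\log(2/\delta)$, the stated work bound follows.

Call a backup *accurate* if its average is within $\eta$ of $L_K(x)$. If the boundary is valid, Hoeffding's inequality bounds the probability of an inaccurate backup by $\delta/(2N^2H)$. An accurate backup with a valid boundary gives

$$h(x)\le f(x)\le f^*(x)\qquad\text{and}\qquad L_K(x)\le f(x)+2\eta .\tag{3}$$

Backups proceed in order of decreasing time, so every boundary is valid up to the first inaccurate backup. With probability at least $1-\delta/2$, therefore, Equation 3 holds at every table node in every round. This conclusion does not involve the rival.

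### B.2 Trials Rarely Find New Nodes of the Rival's Table

Call a trial *novel* if it visits a non-goal node $(i,t)$, with $i\in C_0$ and $t<H$, that is not yet in our table. Let $I_j$ indicate that trial $j$ is novel. Let $\pi_j$ be its conditional probability given everything before that trial. Each novel trial adds such a node to the table, so $\sum_jI_j\le(q+1)H$.

By successive conditioning, the product

$$\prod_{j=1}^N\frac{2^{-I_j}}{1-\pi_j/2}$$

has mean one. It is at least $2^{-(q+1)H}\exp(\sum_j\pi_j/2)$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_j\pi_j<2\big((q+1)H+\ln(2/\delta)\big)\le\varepsilon N/16 .$$

Call a round *good* if Equation 3 holds throughout its table and $\pi_j\le\varepsilon/8$. With probability at least $1-\delta$, more than half of the rounds are good.

From now on, fix a good round and condition on everything before its trial. Let $J$ be the cost of the trial and $s_{\rm end}$ its last state.

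### B.3 The Trial Looks Cheap and Tosses Many Coins

All the $L_k$ agree on the boundary. Applying the Stage Lemma at successive levels, and then Equation 3, shows that a segment from $x$ to $x'$ satisfies

$$E[\text{cost of the segment}+L_0(x')]\le f(x)+(2KH+2)\eta .$$

If another segment starts at $x'$, then $L_0(x')=f(x')$. Otherwise $L_0(x')=h(x')$. Summing over at most $H$ segments gives

$$E[J+h(s_{\rm end})]\le f(x_0)+4KH^2\eta=f(x_0)+\varepsilon/4 .\tag{4}$$

In particular $E[J]\le2$. By the definition of $H$, the trial reaches time $H$ at a non-goal state with probability at most $\varepsilon/8$.

Within a segment, consider the quantity that equals $2^{-(\text{number of tosses})}$ until the boundary is reached and zero afterward. By the Stage Lemma, each stage multiplies its expectation by at most $3/4$. A segment therefore ends at an interior node after fewer than $r$ tosses with probability at most

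$$2^r(3/4)^{5r}\le2^{-r}\le\varepsilon/(16H).$$

Call the trial *exceptional* if any of the following occurs:

1. it is novel;
2. it reaches time $H$ at a non-goal state;
3. its last segment ends at an interior node after fewer than $r$ tosses.

The bounds above give

$$\Pr\{\text{exceptional}\}\le3\varepsilon/8 .\tag{5}$$

### B.4 Unfolding the Problem

Define a problem $\widetilde M$ whose states are the finite feasible paths $(i_0,u_0,i_1,\dots,i_l)$ of $M$ with $i_0\in C_0$ and $i_1,\dots,i_l\notin C_0$. A path inherits its name, goal status, actions, costs, and value of $h'$ from its last state. A transition to $j\notin C_0$ extends the path. A transition to $j\in C_0$ leads to the one-state path $(j)$.

No name in the rival's table is duplicated in $\widetilde M$. The rival receives exactly the same answers on $\widetilde M$ as on $M$.

For a set $D$ of non-goal states of $\widetilde M$, define $M_D$ by making every action at each $w\in D$ lead to a new goal state at cost $h'(w)$. The new goal has an unused name, and all states of $\widetilde M$ are retained. The heuristic $h'$ is still consistent. Let $F_D$ be the optimal cost function of $M_D$.

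We have $h'\le F_D$, with equality on $D$. We also have $F_D\le f^*\le1$. To see this, follow a proper rule for $M$ until it meets $D$, and note that the exit cost there is at most the rule's expected remaining cost. Thus $M_D$ is a problem on which the rival is reliable.

For every non-goal state $w$ and every action $u$,

$$F_D(w)\le c_w(u)+\sum_{w'}p_{ww'}(u)F_D(w'),\tag{6}$$

where the costs and probabilities are those of $\widetilde M$. Outside $D$ this follows from the optimality equation. On $D$ it follows from $F_D(w)=h'(w)$, the consistency of $h'$, and $h'\le F_D$.

### B.5 Hiding Exits at the Ends of the Trial

When the trial arrives at a table node, the law of its continuation depends only on that node. For each table node $y=(i,t)$ with $i\in C_0$, take an independent *seed* $\omega_y$. The seed contains a sequence of fair coins and, independently, all the randomness used for scores and allowances. It does not contain the outcomes of the trial's own moves.

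Run the trial by switching to the seed $\omega_y$ on arrival at $y$. Time increases at each move, so no seed is started twice, and the law of the trial is unchanged. Given the collection $\omega$ of all seeds, the trial follows a deterministic control rule.

Let $w=(i_0,u_0,\dots,i_l)$ be a non-goal state of $\widetilde M$. Say that a table node $y=(i_0,t)$ *marks* $w$ if the following holds. When the continuation from $y$ uses the seed $\omega_y$ and is shown the states $i_0,i_1,\dots$ in turn, it executes $u_0,\dots,u_{l-1}$ and chooses at least $r$ of these actions by coin tosses. Let $D(\omega)$ be the set of marked states.

Fix $w$ and $y$, and condition on everything in $\omega_y$ except the coins. Each toss selects between two different actions, and at most one of them agrees with $w$. At most one sequence of values of the first $r$ coins can therefore lead to marking. There are at most $H$ choices of $t$, so

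$$\Pr\{w\in D(\omega)\}\le H2^{-r}.\tag{7}$$

Now view the trial as a trajectory in $\widetilde M$. Suppose that it is not exceptional and does not reach a goal. Then all its visits to $C_0$ occur at table nodes. Its last segment meets no table node after its root, so the last visit to $C_0$, at a node $y$, occurs no later than that root. The last segment also tosses at least $r$ coins. Hence $y$ marks the final state of the trajectory.

It follows that $F_{D(\omega)}$ equals $h'(s_{\rm end})$ at the end of every non-exceptional trial, including those that reach a goal. At the end of an exceptional trial it is at most one. For fixed $\omega$, iterating Equation 6 along the trial gives

$$F_{D(\omega)}(s_0)\le\Phi(\omega):=E\big[J+h'(s_{\rm end})+\mathbf 1_{\rm exceptional}\ \big|\ \omega\big].\tag{8}$$

### B.6 The Rival Misses the Exits

Run the rival on $\widetilde M$, independently of $\omega$. Let $\rho(\omega)$ be the probability that one of its first $q$ expansions is at a state of $D(\omega)$. Equation 7 gives $E[\rho(\omega)]\le qH2^{-r}$, and hence

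$$\Pr\{\rho(\omega)\ge1/2\}\le2qH2^{-r}\le\varepsilon/8 .$$

With the same random choices, the rival's runs on $\widetilde M$ and on $M_{D(\omega)}$ agree until it expands a state of $D(\omega)$. If $\rho(\omega)<1/2$, it therefore outputs at least $v$ on $M_{D(\omega)}$ with probability greater than $1/4$. Reliability then forces $v\le F_{D(\omega)}(s_0)\le\Phi(\omega)$.

Since $\Phi\ge0$ and $v\le1$, we obtain $E[\Phi]\ge v-\varepsilon/8$. Together with Equation 5, this gives

$$E[J+h'(s_{\rm end})]\ge v-\varepsilon/2 .$$

Comparing with Equation 4, we conclude that in every good round

$$v+E[(h-h')(s_{\rm end})]\ \le\ f(x_0)+3\varepsilon/4 .\tag{9}$$

With $h'=h$, Equation 9 gives $f(x_0)\ge v-\varepsilon$. Equation 3 bounds the output above by $f^*(s_0)$. This proves the Optimal Efficiency Theorem.

For the Control Theorem, put $v=f^*(s_0)-\varepsilon$ and use $f(x_0)\le f^*(s_0)$. Equation 9 gives

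$$\kappa\,\Pr\{s_{\rm end}\text{ is not a goal}\}\le2\varepsilon,$$

and Equation 4 gives $E[J]\le f^*(s_0)+\varepsilon$. Q.E.D.

## C Proof of the Unrestricted Tables Theorem

The construction uses randomly glued trees, a device familiar from query lower bounds [11].

First define a tree problem $T$. Its start state is a *junction* of level $0$. A junction of level $l<d$ has two actions, each leading to the root of its own complete binary tree of depth $2d$. An internal state of such a tree has one action, which moves to a uniformly random child. The leaves are junctions of level $l+1$. A junction of level $d$ has one action, which reaches the goal at cost one. All other costs are zero, and $h=0$.

A *glued problem* is built in the same way, except that below each junction the $4^d$ leaves of the two trees are identified through a bijection. Each identified pair is a single junction of the next level. The goal has a fixed name. The other states receive distinct names from a fixed finite pool large enough for $T$. The family consists of all choices of bijections and names.

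**Proof of 1:** Fix a glued problem $M$. A *double path* is formed by choosing, at each junction, a uniformly random next junction and including both routes to it. The planner checks the start state and expands two independent double paths. It outputs $1/2$ if every answer agrees with $M$, and $0$ otherwise. This takes at most $4H$ expansions.

Let $M'$ be a problem with distinct names that passes the check on the start state and has optimal cost below $1/2$. Call a non-goal state of $M$ *faulty* if $M'$ has no state with the same name and the same expansion.

Take a control rule with expected cost below $1/2$ in $M'$. Run it in $M$ until it meets a faulty state, and continue arbitrarily afterward. Until that moment the runs in $M$ and $M'$ have the same law, and a run that meets no faulty state pays one. The rule therefore meets a faulty state with probability greater than $1/2$.

Under any rule in $M$, the next junction is uniformly distributed whichever action is chosen. The trajectory lies inside the double path determined by its junctions. Hence a random double path contains a faulty state with probability greater than $1/2$, and the planner then finds a discrepancy. It outputs $1/2$ on $M'$ with probability less than $1/4$, so it is reliable.

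**Proof of 2:** Suppose that a reliable planner certifies a positive value on every glued problem with $q=2^{d-3}$ expansions. Choose the bijections and names uniformly at random.

The first $q$ expansions reveal at most $2q$ successors. Suppose that no two revealed leaves have yet been found to be identified. A newly revealed leaf is then identified with an already revealed leaf of the twin tree with conditional probability at most $2q/(4^d-2q)$. The planner therefore sees an identification with probability at most

$$\frac{4q^2}{4^d-2q}\le\frac18 .$$

Until it does, every newly revealed non-goal state receives a uniformly random unused name. Its run can thus be coupled with a run on $T$ with random names. On $T$, it outputs a positive number within $q$ expansions with probability at least $5/8$.

Now select an action uniformly and independently at every junction of $T$ of level less than $d$. Set the final cost to zero at each junction of level $d$ whose path from the start uses only selected actions. The resulting problem has distinct names and optimal cost zero.

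Each junction of level $d$ is altered with probability $2^{-d}$. The planner therefore expands an altered junction within $q$ expansions with probability at most $1/8$. On average over these problems it outputs a positive number with probability at least $1/2$, which contradicts reliability. Q.E.D.
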